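# Deciding Well-Definedness for a Class of Recursive BLOG Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A model with unknown objects is written once and must then make sense for every population of objects and every pattern of relations among them. This is easy to get wrong when the model is recursive. If the state of an aircraft depends on the state of the aircraft it follows, some possible world may contain aircraft that follow one another in a ring, and the model may fail to define a distribution. Whether such a world exists depends on the conditions under which each dependency is active.

Milch et al. [2007] give two sufficient conditions for a model in their language BLOG to be well-defined. Their Theorem 1.10 imposes a requirement on every variable in every possible world, and comes with no procedure for checking it. Their Theorem 1.12 is syntactic and also guarantees that rejection sampling terminates. However, it requires an acyclic *symbol graph*, which excludes all recursion. They ask for an algorithm that checks well-definedness. Later work has widened the semantic conditions [Milch, 2006, Wu et al., 2018], but the algorithmic criteria that we know of are only sufficient.

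In this paper we replace acyclicity by a test that is exact on a class of recursive models. We keep the other two hypotheses of Theorem 1.12, which ensure countably many variables and finite quantifier ranges, and we work with discrete conditional distributions. Our results are as follows.

- The test accepts every model with an acyclic symbol graph. Every model it accepts is well-defined, and the rejection sampler terminates on it.
- Call a model *plain* if the dependencies left on cycles, after we discard those that visibly descend through time or origin functions, obey three restrictions. They involve no quantifiers; they involve no recursively generated types and no nonrandom functions other than constants; and, origin restrictions aside, they never require two unknown objects to be equal. Suppose the variables controlling these dependencies have full support. Then a plain model satisfies the conclusion of Theorem 1.12 *if and only if* the test accepts it.
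- Suppose also that the recursion is *direct*: roughly, it passes through arguments of distributions and does not affect the controlling variables. Then the test decides well-definedness itself. This problem is complete for the non-elementary class TOWER, and it becomes undecidable if any one of the three restrictions is dropped.

Plain models may recurse through functions of any arity, nested random references, set expressions and number statements. Their other dependencies are unrestricted.

The main step is a theorem about programs over uninterpreted functions. Whether such a program halts from its start state under all interpretations is undecidable [Luckham et al., 1970]. A BLOG model has no start state, because every variable must be evaluable. We show that halting from *all* states is decidable, provided no step requires an equation to hold.

Section 2 gives two examples. Sections 3 and 4 reduce the analysis of a model to a termination problem, which Section 5 solves. Section 6 proves the main theorem, and Section 7 proves the lower bounds.

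## 2 Examples

**Example 1**
A storm threatens an unknown number of cities. The city it strikes first prepares without warning, and the others prepare according to the damage done there. Figure 1 shows a model, adapted from the hurricane example of Milch et al. [2005].

```
1  type City; type Level;  guaranteed Level Low, High;
2  random City First; random Level Prep(City); random Level Damage(City);

3  #City ~ Poisson[6]();
4  First ~ Uniform({City c});
5  Prep(c)  if c = First then ~ PrepPrior()
6           else ~ PrepCPD(Damage(First));
7  Damage(c) ~ DamageCPD(Prep(c));
```

**Figure 1** BLOG model for Example 1.

The functions Prep and Damage depend on each other. Yet no world contains a cycle, because using line 6 twice would require First to differ from itself.

**Example 2**
At each time step, an aircraft either flies freely or tries to follow its leader. It can follow only a leader that is flying freely. Figure 2 shows a model.

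```
1  type Aircraft;
2  random Integer State(Aircraft, NaturalNum);
3  random Aircraft Leader(Aircraft);
4  random Boolean Free(Aircraft, NaturalNum);

5  #Aircraft ~ Poisson[6]();
6  Leader(a) ~ UniformOrNull({Aircraft b});
7  Free(a, t) ~ Bernoulli[0.5]();
8  State(a, t)
9      if t = 0 then ~ InitState()
10     elseif !Free(a, t) & Free(Leader(a), t)
11         then ~ FollowCPD(State(Leader(a), t))
12     else ~ MoveCPD(State(a, Pred(t)));
```

**Figure 2** BLOG model for Example 2. Pred is the predecessor function.

This model is well-defined, but it ceases to be so if the first conjunct on line 10 is deleted. The two versions have the same symbol graph, and no argument decreases on line 11 in either of them.

## 3 Syntax and Semantics: Dependency Chains

### 3.1 Models and well-definedness

We recall what we need from Milch et al. [2007]. A model $M$ declares types, guaranteed objects, and random, nonrandom and origin functions. A number statement for a type $\tau$, applied to objects $o_1,\dots,o_r$, generates the tuples $(\tau,(g_1,o_1),\dots,(g_r,o_r),n)$. Here the $g_i$ are its origin functions, and $n$ runs from 1 to the value of a number variable.

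A *symbol* is a random function or a number statement, and $F[\bar o]$ is the basic random variable (RV) for the symbol $F$ at arguments $\bar o$. An RV is *live* in a world if its arguments exist there. An assignment to all RVs describes a world when every value is null or exists, and every RV that is not live has its default value (false, null or 0). By convention, Boolean functions return false rather than null, $\mathsf{Pred}(0)$ is null, and nonrandom functions return guaranteed objects or null.

The statement for a symbol is a list of clauses, each with a condition, an elementary conditional distribution (CPD) and CPD arguments. The first clause with a true condition applies; if there is none, the value is the default. A CPD can return a non-guaranteed object only if that object was passed to it. We take CPDs to be discrete.

An instantiation $\sigma$ *supports* $V$ if it determines whether $V$ is live and, if it is, the applicable clause and the values of the CPD arguments. A finite $\sigma$ is *self-supporting* if its variables can be ordered so that each is supported by the values of the earlier ones. A distribution *satisfies* $M$ if it gives each such $\sigma$ the product of the corresponding conditional probabilities. The model is *well-defined* if exactly one distribution satisfies it.

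**Theorem 1** [Milch et al., 2007, Theorem 1.10]
If $M$ has countably many RVs, and for every world $\omega$ each RV belongs to a self-supporting instantiation that agrees with $\omega$, then $M$ is well-defined.

We call $M$ *admissible* if it meets the first two hypotheses of their Theorem 1.12. That is, no uncountable type is an argument type or the return type of an origin function, and the ranges of quantifiers and set expressions can always be listed in finite time using origin restrictions. **All models below are admissible**, and so have countably many RVs.

The third hypothesis is that the symbol graph is acyclic. This graph has a node for each type and random function. A node receives edges from its argument or origin types, and from the random functions and bound-variable types in its statements.

### 3.2 Parents and chains

The rejection sampler fixes an enumeration of the RVs. It repeatedly samples the first uninstantiated RV whose statement it can evaluate, until it has the query and evidence variables. We fix the evaluation procedure as follows, filling in details that Milch et al. leave open.

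1. Read the number variables in the generation histories of the arguments, ancestors first. Stop with the default value if an argument turns out not to exist.
2. Evaluate conditions in order until one holds, and then evaluate that clause's CPD arguments. The connectives are $\neg,\wedge,\vee$, and a right operand is skipped if the left one settles the result. For a random function application, evaluate all the arguments, and read the resulting RV if none is null.
3. At a quantifier or set expression binding $y$, first evaluate the terms in its *origin restrictions*. These are equations $g(y)=t$, at most one for each origin function $g$, or numerical bounds on $g(y)$; the terms and bounds do not involve $y$. For each number statement compatible with the restrictions, list its unrestricted origin types in full and read its number variables at all permitted origins. Then evaluate the body on each object that meets the restrictions. A quantifier may stop early; a set expression does not.

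Evaluation on a partial instantiation fails if it needs an uninstantiated RV.

**Definition 2**
The *parents* of $V$ in a world $\omega$ are the RVs read when $V$'s statement is evaluated in $\omega$. A *chain* in $\omega$ is a sequence of RVs, possibly with repetitions, in which each RV is followed by one of its parents.

Parents are live and finite in number. If $\sigma$ agrees with $\omega$, evaluation of $V$ succeeds on $\sigma$ exactly when $\sigma$ contains $V$'s parents in $\omega$. In that case $\sigma$ supports $V$.

An instantiation *confirms* an object if it gives all the number variables in the object's history values large enough for the object to exist. It *refutes* the object if it gives one of them too small a value. It is *closed* if each of its RVs either has confirmed arguments and a null or confirmed value, or has a refuted argument and the default value.

A closed instantiation extends to a world, by giving all other RVs their defaults. A union of compatible closed instantiations is closed. The sampler's instantiations are closed by induction: a non-guaranteed object passed to a CPD is an argument, a value already read, a listed object, or an ancestor of one of these.

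**Lemma 3**
If no world has an infinite chain starting at $V$, then every run of the sampler that needs $V$ instantiates it in finite time. If no world has any infinite chain, then $M$ is well-defined, and the sampler's estimates converge to the posterior for every query variable and all finite evidence of positive probability.

*Proof* By König's lemma, the RVs reachable from $V$ in any world form a finite acyclic graph. Listing them parents first gives a self-supporting instantiation. So Theorem 1 applies if there are no infinite chains at all.

Suppose a run never instantiates $V$. The union $\sigma$ of its instantiations is closed, so it extends to a world. In that world, some $U$ reachable from $V$ lies outside $\sigma$ and has all its parents in $\sigma$. From some step on, $U$ can be evaluated. Only finitely many RVs precede $U$ in the enumeration, so $U$ is eventually instantiated, a contradiction.

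Finally, the sampler's possible outputs are mutually exclusive self-supporting instantiations, and each is produced with the probability that the model gives it. Convergence follows from the law of large numbers. ■

## 4 Syntax and Semantics: Rules

### 4.1 Extracting rules

We describe the parent relation by finitely many *rules*
$$F(\bar x)\to G(\bar t)\quad\text{if }\gamma .$$
The terms $\bar t$ and the *guard* $\gamma$ may contain variables besides $\bar x$. The guard always asserts that the terms $\bar t$ are not null. An *instance* in a world assigns existing objects to the variables so that $\gamma$ holds. It leads from $F[\bar x]$ to $G[\bar t]$.

The condition for *reaching* a place in a statement is the conjunction of:

- the negated conditions of earlier clauses, and the clause's own condition if the place is in a CPD argument;
- $\alpha$ for each enclosing $\alpha\wedge\beta$, and $\neg\alpha$ for each enclosing $\alpha\vee\beta$, where the place is in $\beta$;
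- the origin restrictions of each binder whose body contains the place, and the defining formula of the set if the place is in a term aggregated over it.

Each symbol $F$ has three kinds of rules.

1. For each $x_i$ and each number statement $G$ for its type, there is a rule to $G(g_1(x_i),\dots,g_r(x_i))$, where the $g_j$ are the origin functions of $G$. The guard says that $x_i$ is not a guaranteed object and that exactly these origin functions are non-null on it.
2. For each occurrence of a random function application $G(\bar t)$, there is a rule to $G(\bar t)$, guarded by the condition for reaching it.
3. For each way in which the listing at a binder can consult a number statement $G$, there is a rule to $G(\bar t)$. Each $t_j$ is the term prescribed by an equation among the restrictions, or else a new variable. The guard says that the binder is reached and that the restrictions permit this consultation. In particular, a restriction on an origin function that the number statement being listed lacks must have a null right side.

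**Lemma 4**
In any world, each step from a live RV to a parent is a composition of one or more rule instances. Conversely, if a rule does not come from within a quantified formula, each of its instances leads from an RV to a parent.

*Proof* The three kinds of rules transcribe the reads in the three steps of evaluation, with two exceptions. Step 1 also reads the number variables of more distant ancestors, and these are reached by iterating rules of the first kind. A quantifier may stop before making all the reads that its rules allow. ■

### 4.2 Discarding rules that descend

The rules are the edges of a *rule graph* on the symbols. Our next step adapts an idea of Friedman et al. [1999].

**Definition 5**
A *clock* for a strongly connected component marks a nonempty set of argument positions of each of its symbols. In every rule of the component, each marked $t_j$ must be obtained from a marked $x_i$ by zero or more applications of Pred and origin functions. A rule is *strict* if every marked $t_j$ involves at least one application. Repeatedly delete the rules that lie on no cycle, and the rules that are strict for a clock of their current component. The rules that survive are *residual*.

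**Lemma 6**
An infinite sequence of consecutive rule instances in a world eventually uses only residual rules. If the symbol graph is acyclic, there are no residual rules.

*Proof* Give the natural number $n$ weight $n$, and other guaranteed objects weight 0. Give a generated object a weight one greater than the largest weight of its origins, or 1 if it has none. We use induction on the deletions. The sequence eventually stays in one component of the current graph. If that component has a clock, the largest weight of a marked argument never increases, and it decreases at each strict rule. So the deleted rules are used finitely often.

For the second claim, replace each number statement by its type. A rule from $F$ to $G$ then gives a nonempty path from $G$ to $F$ in the symbol graph. ■

**Definition 7**
A type is *recursive* if a cycle of types can be reached from it by following origin functions. A model is *plain* if each residual rule satisfies the following conditions.

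- **(P1)** It does not come from within a quantified formula, and its guard has no quantifier.
- **(P2)** Its arguments and guard contain no term of a recursive type, and no nonrandom function other than constants.
- **(P3)** Each equation under an even number of negations in its guard is an origin restriction, or has null or a nonrandom constant on one side, or compares terms of a finite type that has no number statements.

### 4.3 From rules to call systems

**Definition 8**
A *call system* is a finite set of rules $F(\bar x)\to G(\bar t)$ if $\Gamma$, over an untyped signature. The variables $\bar x$ are distinct, and $\Gamma$ is a finite set of *literals* of the forms $P(\bar s)$, $\neg P(\bar s)$ and $s\ne s'$. Terms may contain additional variables. A *run* in a structure with total functions is a sequence of states $(F,\bar a)$. Each state arises from the previous one by a rule whose literals hold, for some values of the additional variables. A run may start in any state.

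To turn the residual rules into a call system $\mathcal C_M$, we write each object as one of finitely many *shapes*, with slots filled by *names*.

- Null, the truth values, declared guaranteed objects and built-in values denoted by constants of $M$ are shapes without slots.
- An infinite built-in type or a recursive type has one further shape. This is a single slot, whose name is the object itself.
- Any other type has a shape $(\tau,(g_1,s_1),\dots,(g_r,s_r),\square)$ for each of its number statements and each choice of non-null shapes $s_i$ for the origins. The slots are $\square$ and those of the $s_i$.

Two objects of a type are equal exactly when their shapes and names agree. Origin functions on non-recursive types become projections, and nonrandom constants become shapes. For every other function and each tuple of non-null argument shapes, we introduce new predicates and functions of the argument names. The predicates code the shape of the result, in such a way that every combination of truth values codes some legal shape. The functions give the names of the result.

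Now split each residual rule into cases according to the shapes of its variables and subterms. Discard cases that conflict with a projection, a constant or the treatment of null arguments. In each remaining case, a term becomes a tuple of terms for names, and the case assumption becomes a Boolean combination of the new predicates, which we add to the guard. Then proceed as follows.

1. Replace each maximal quantified subformula by a new predicate of the names of its free variables.
2. Replace each Boolean atom by the value that the case gives it. Replace each equation by false if the shapes differ, and otherwise by the conjunction of the equations between corresponding names.
3. For each origin restriction $g(y)=t$ on a non-recursive type, substitute the names of $t$ for the corresponding name variables of $y$.
4. Put the guard in disjunctive normal form, make one rule for each disjunct, and erase all unnegated equations.

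The symbols of $\mathcal C_M$ are those of $M$, paired with shapes for their arguments.

**Proposition 9**
(a) If some world has an infinite chain, then $\mathcal C_M$ has an infinite run.
(b) If $M$ is plain and $\mathcal C_M$ has an infinite run in a finite structure, then instances of residual rules form a cycle in some world with finitely many non-guaranteed objects.

*Proof* (a) Lemmas 4 and 6 give an infinite sequence of consecutive instances of residual rules. Take all names as the universe. Interpret the new predicates and functions according to the world on names of existing objects, and arbitrarily elsewhere. Steps 1–3 preserve the instances, and step 4 can only weaken guards.

(b) Let the universe be $\{1,\dots,N\}$. In each infinite built-in type, identify these names with $N$ distinct values not denoted by constants of $M$. Call an object of a non-recursive type *small* if all its names lie in this universe.

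Set each number variable of a non-recursive type with small arguments to $N$, and all other number variables to 0. The generated objects that exist are then exactly the small ones. A random function with small arguments and a non-recursive return type receives the value coded by the structure, which is small or null. All other RVs receive their defaults. This defines a world.

By (P2), the terms in residual rules evaluate at small objects just as their translations do in the structure. By (P1), step 1 does nothing. By (P3), step 4 erases only equations of the form $s=s$. Thus every step of the run is an instance of a residual rule in this world. The run has finitely many states, so one repeats. ■

## 5 Termination of Call Systems

We first put a call system in *normal form*. Give every symbol a new argument $w$, which each rule replaces by $\mathit{next}(w)$, and replace the $i$th additional variable by $\mathit{pick}_i(w)$. These function symbols are new. Pad the argument lists to a common length $k$. An infinite run of the original system lifts to the new one: add a copy of $\mathbb N$ to the universe and let $w$ count steps. Conversely, a run of the new system projects to a run of the original in the same structure.

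Write $t[\alpha]$ for the result of substituting the tuple of terms $\alpha$ for the variables of $t$. We use the same notation for tuples and sets of literals. A *path* $u$ is a sequence of rules in which consecutive symbols match. It has a $k$-tuple $\theta_u$ of final arguments and a set $\Gamma_u$ of required literals, both expressed in the initial arguments:
$$\theta_{uv}=\theta_v[\theta_u],\qquad \Gamma_{uv}=\Gamma_u\cup\Gamma_v[\theta_u].$$

A set of literals is *consistent* if it contains no literal $s\neq s$ and no atom together with its negation. A path is consistent if $\Gamma_u$ is. Substitution preserves inconsistency, so subpaths of a consistent path are consistent.

**Theorem 10**
Given a call system in normal form, one can compute a number $N_0$, bounded by a tower of $O(k)$ exponentials in the size of the system, such that the following are equivalent:

1. there is an infinite run in some structure;
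2. some path of length $N_0$ is consistent;
3. there is an infinite run in a finite structure.

A path followed by a run is consistent, so only the implication from 2 to 3 needs proof. The difficulty is that a path may test a term, discard it, and rebuild it much later. We will find a stretch of the path on which only a bounded amount of information about earlier tests matters.

### 5.1 Finding a path that can be repeated

The *rank* of $u$ is the least $m$ for which $\theta_u=\beta[\alpha]$, where $\alpha$ is an $m$-tuple of terms and $\beta$ is a $k$-tuple of terms over variables $\bar z=(z_1,\dots,z_m)$. It is at most $k$. If $\theta_v=\beta[\alpha]$, then $\theta_{uvu'}=(\theta_{u'}[\beta])[\alpha[\theta_u]]$. So the rank of a subpath is at least the rank of the whole path.

An $m$-tuple $\varphi$ of terms over $\bar z$ is *injective* if $t\mapsto t[\varphi]$ is injective on terms over $\bar z$. It is then injective on literals too.

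**Lemma 11**
If $\varphi$ is not injective, then $\varphi=\chi[\psi]$ for some $\chi$ and some $(m-1)$-tuple $\psi$.

*Proof* Choose distinct terms $s,t$ of least total size with $s[\varphi]=t[\varphi]$. If neither were a variable, two corresponding arguments would give a smaller pair. So suppose $s=z_i$. Then $z_i$ does not occur in $t$, since otherwise $t[\varphi]$ would properly contain $s[\varphi]$. Hence the $i$th component of $\varphi$ is a term in the others, and we take those as $\psi$. ■

Call a nonempty path $v$ from a symbol to itself *repeatable* if there are a $k$-tuple $\beta$ and an injective $\varphi$, both over some $\bar z$, such that
$$\theta_v[\beta]=\beta[\varphi]\quad\text{and}\quad \Lambda=\bigcup_{n\ge0}\Gamma_v[\beta][\varphi^n]\ \text{ is consistent.}\tag{1}$$
Here $\varphi^n$ denotes $n$-fold substitution.

Let $d\geq1$ bound the depth of the terms in the rules. Put $N_{k+1}=1$ and $N_m=K_mN_{m+1}$ for $m=k,\dots,0$. The number $K_m$ is one more than the number of pairs $(u,S)$, where $u$ is a path of length $N_{m+1}$ and $S$ is a set of literals over $z_1,\dots,z_m$ with terms of depth at most $2dN_{m+1}$. Each stage costs a constant number of exponentials, which gives the stated bound on $N_0$.

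**Lemma 12**
If a consistent path of length $N_m$ has rank at least $m$, then there is a repeatable path.

*Proof* We use downward induction on $m$. The case $m=k+1$ is vacuous. For $m\le k$, cut the given path $u$ into $K=K_m$ blocks $u_1,\dots,u_K$ of length $N_{m+1}$. If some block has rank at least $m+1$, the induction hypothesis applies. Otherwise all blocks have rank exactly $m$. Choose factorizations $\theta_{u_i}=\beta_i[\alpha_i]$ through $\bar z$, using the same one for equal blocks. For $i<K$ put
$$\varphi_i=\alpha_{i+1}[\beta_i],\qquad \Delta_i=\Gamma_{u_{i+1}}[\beta_i].$$
We have $\theta_{u_iu_{i+1}}=\beta_{i+1}[\varphi_i[\alpha_i]]$, and $u_iu_{i+1}$ has rank at least $m$. By Lemma 11, every $\varphi_i$ is injective.

Consider any finite or infinite sequence of pairs $(\varphi_i,\Delta_i)$ with injective $\varphi_i$. Define $\Phi_1=\bar z$ and $\Phi_{i+1}=\varphi_i[\Phi_i]$. Define *memories* by
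$$S_1=\emptyset,\qquad S_{i+1}=\{\lambda:\lambda[\varphi_i]\in S_i\cup\Delta_i\},\tag{2}$$
where $\lambda$ ranges over literals in $\bar z$. Each $\Phi_i$ is injective, so by induction $\lambda\in S_i$ exactly when $\lambda[\Phi_i]\in\bigcup_{h<i}\Delta_h[\Phi_h]$. It follows that
$$\textstyle\bigcup_i\Delta_i[\Phi_i]\text{ is consistent}\iff\text{every }S_i\cup\Delta_i\text{ is consistent}.\tag{3}$$
Indeed, $\Phi_i$ maps $S_i\cup\Delta_i$ into the union. Conversely, take the first $i$ at which the union becomes inconsistent. One offending literal comes from $\Delta_i$, and injectivity of $\Phi_i$ pulls the inconsistency back to $S_i\cup\Delta_i$.

For our sequence, induction gives $\theta_{u_1\cdots u_i}=\beta_i[\Phi_i[\alpha_1]]$. Hence $\Delta_i[\Phi_i][\alpha_1]\subseteq\Gamma_u$ for all $i<K$, and both sides of (3) hold.

The terms of $\beta_i$ are no deeper than those of $\theta_{u_i}$, so the terms of $\Delta_i$ have depth at most $2dN_{m+1}$. Substitution never reduces depth, so by (2) the same bound holds for every $S_i$. By the choice of $K$, there are $i<j$ with $u_i=u_j$ and $S_i=S_j$.

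Now repeat the pairs $(\varphi_i,\Delta_i),\dots,(\varphi_{j-1},\Delta_{j-1})$ forever. The recurrence (2) is monotone and $S_j=S_i$. So the memories of this periodic sequence are contained in $S_i,\dots,S_{j-1},S_i,\dots$, respectively. By (3), its union is consistent. That union is the set $\Lambda$ in (1) for
$$v=u_{i+1}\cdots u_j,\qquad \beta=\beta_i=\beta_j,\qquad \varphi=\varphi_{j-1}[\cdots[\varphi_i]\cdots].$$
Since also $\theta_v[\beta]=\beta[\varphi]$, the path $v$ is repeatable. ■

### 5.2 Folding the run into a finite structure

**Lemma 13**
If there is a repeatable path, then there is an infinite run in a finite structure.

*Proof* Take $v,\beta,\varphi,\Lambda$ as in (1), and write $\varphi(t)$ for $t[\varphi]$. Let $B_0$ be a finite set of terms, closed under subterms, that contains $\bar z$, the components of $\varphi$, the terms in $\Gamma_v[\beta]$, and the components of $\theta_{v'}[\beta]$ for all prefixes $v'$ of $v$. Let $B=\bigcup_n\varphi^n(B_0)$.

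Call a tuple *local* if it equals $\varphi^n(\bar b)$ for some $n$ and some tuple $\bar b$ from $B_0$. The argument tuples of literals in $\Lambda$ are local. So is the argument tuple of each non-variable $t\in B$. To see this, write $t=\varphi^n(b)$ with $b\in B_0$ and $n$ least. Then $b$ is not a variable, because the components of $\varphi$ lie in $B_0$. In particular, $B$ is closed under subterms.

Since $\varphi$ is injective, $B$ is a disjoint union of finitely many finite cycles of $\varphi$ and finitely many rays $b,\varphi(b),\varphi^2(b),\dots$. The *height* of a term on a ray is its position there, counted from 0. Let $H$ bound the heights of the members of $B_0$ that lie on rays. Choose $N>2H$ divisible by all the cycle lengths. Write $s\sim s'$ if one term is the image of the other under a power of $\varphi^N$. This is equality on the cycles, and congruence of heights modulo $N$ on each ray.

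We claim that *if two local tuples are componentwise equivalent, then a single power of $\varphi^N$ maps one to the other*. Let the tuples be $\varphi^n(\bar b)$ and $\varphi^{n'}(\bar b')$. For corresponding components on rays, the height differences are multiples of $N$ in the interval $[n'-n-H,\ n'-n+H]$. So these differences are all equal. Components on cycles are equal and are fixed by $\varphi^N$. This proves the claim.

Take $B/{\sim}$ as the universe. Whenever $f(\bar s)\in B$, let $f$ map the classes of $\bar s$ to the class of $f(\bar s)$. This is unambiguous by the claim, since substitution commutes with $f$. Complete $f$ arbitrarily. Let $P$ hold exactly on the classes of those $\bar s$ with $P(\bar s)\in\Lambda$.

All literals of $\Lambda$ are true in this structure. If $P(\bar s)$ and $\neg P(\bar s')$ were in $\Lambda$ with equivalent arguments, the claim and the closure of $\Lambda$ under $\varphi$ would make $\Lambda$ inconsistent. If $s\ne s'$ is in $\Lambda$, its two sides are distinct terms. They are also inequivalent, because if both lie on one ray their heights differ by at most $H$.

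Thus the run that starts at the classes of $\beta$ can follow $v$ forever. ■

Lemma 12 with $m=0$ and Lemma 13 complete the proof of Theorem 10.

## 6 The Termination Criterion

The *path test* computes $\mathcal C_M$, puts it in normal form, and accepts $M$ if no path of length $N_0$ is consistent. It never inspects an elementary CPD. It may accept as soon as it finds any length with no consistent path.

A cycle that occurs only with probability zero can be harmless. The converse statements therefore need an assumption on the CPDs.

**Definition 14**
The *controlling symbols* are:

- the random functions in the guards and argument terms of residual rules;
- the number statements for the types of the variables and terms occurring there, and for all types reached from these by origin functions.

A model has *full support* if, in every world, the statement for each live RV of a controlling symbol gives positive probability to the value that the RV has in that world.

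A model is *direct* if no residual rule can be reached from a controlling symbol in the rule graph, and each residual rule comes from an application $G(\bar t)$ that forms an entire CPD argument and whose type has a guaranteed object.

**Theorem 15**
Let $M$ be an admissible BLOG model with discrete CPDs.

1. If the symbol graph is acyclic, the path test accepts. If the test accepts, then $M$ is well-defined, and the rejection sampler takes finite time per sample and converges to the posterior for every query variable and all finite evidence of positive probability.
2. If $M$ is plain, the test accepts exactly when no world has an infinite chain. If $M$ also has full support and is rejected, then for some query variable the sampler has positive probability of never completing a sample.
3. If $M$ is plain and direct and has full support, then $M$ is well-defined if and only if the test accepts.

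We need one more lemma, which does not assume that $M$ is plain.

**Lemma 16**
Let $M$ have full support. Suppose that in a world $\omega$, instances of residual rules form a cycle $V_0,V_1,\dots,V_r=V_0$, and none of these rules comes from within a quantified formula. Then with positive probability the sampler never instantiates $V_0$. If $M$ is direct, it is not well-defined.

*Proof* Collect the RVs read in evaluating the guards and argument terms of these instances in $\omega$. Add the number variables in the histories of their arguments, of their values, and of the objects assigned in the instances. The result is a finite set $W$ of live RVs of controlling symbols. The restriction $\rho$ of $\omega$ to $W$ is closed. Let $E$ be the set of worlds that agree with $\rho$. In every world of $E$ the same instances hold, so $V_{i+1}$ is a parent of $V_i$ by Lemma 4.

Consider a *forced* sampler, which uses the value in $\rho$ whenever it instantiates a member of $W$. Inductively, its instantiation $\sigma$ is closed and compatible with $\rho$, so $\sigma\cup\rho$ extends to a world in $E$. Full support, applied in that world, shows that each forced value has positive probability. The probability that the ordinary sampler never contradicts $\rho$ is the expectation, over forced runs, of the product of these probabilities. The product has at most $|W|$ factors, so the expectation is positive. On such a run no $V_i$ is instantiated, since the first one would need $V_{i+1}$ to be present already.

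Now let $M$ be direct, so that no $V_i$ is in $W$. We claim that a self-supporting instantiation agreeing with a world $\omega'\in E$ contains no $V_i$. Otherwise, let $V_i$ be the first in its ordering. Change the value of $V_{i+1}$ in $\omega'$, using a truth value, null or a guaranteed object. The new world is in $E$ and agrees with $\omega'$ on all RVs before $V_i$. The same clause applies to $V_i$ in both worlds, but one CPD argument differs. So the earlier RVs do not support $V_i$, a contradiction.

Suppose $P$ satisfies $M$. By directness and Lemmas 4 and 6, no infinite chain in any world starts in $W$. By Lemma 3, a forced run instantiates all of $W$ in finite time. This gives a self-supporting instantiation of positive probability that extends $\rho$, so $P(E)>0$.

Choose two values $a\ne b$ for $V_0$ that are available in every world. Let $T_a$ set $V_0$ to $a$ in worlds of $E$ and fix all other worlds. For any self-supporting $\sigma$, a world agrees with $\sigma$ exactly when its image under $T_a$ does. This is clear if $\sigma$ omits $V_0$. If $\sigma$ contains $V_0$, it follows from the claim and the inclusion $T_a(E)\subseteq E$.

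Hence the images of $P$ under $T_a$ and $T_b$ both satisfy $M$. They differ because $P(E)>0$. So $M$ is satisfied by no distribution or by more than one. ■

*Proof of Theorem 15* If the symbol graph is acyclic, $\mathcal C_M$ has no rules by Lemma 6, and the test accepts. If the test accepts, Theorem 10 and Proposition 9(a) exclude infinite chains, and Lemma 3 gives the rest of part 1. If $M$ is plain and is rejected, Theorem 10 and Proposition 9(b) give a cycle of instances. By Lemma 4, it yields an infinite chain. Lemma 16 gives the remaining claims. ■

In Example 1, the residual rules are $\mathsf{Damage}(c)\to\mathsf{Prep}(c)$ and $\mathsf{Prep}(c)\to\mathsf{Damage}(\mathsf{First})$. The second requires $c\ne\mathsf{First}$, so no path of length 4 is consistent.

In Example 2, the time argument is a clock that removes the rule for line 12. The rule for line 11 cannot be used twice in a row, so the model is accepted. Without the first conjunct on line 10, an aircraft can follow itself. That model is plain and direct and has full support, so part 3 shows that it is not well-defined.

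The aircraft tracking model of Milch et al., which their Theorem 1.12 does not cover, has no residual rules.

## 7 Lower Bounds

### 7.1 Complexity

The class TOWER consists of the problems solvable in time bounded by a tower of exponentials whose height is an elementary function of the input size. Hardness is defined by elementary reductions [Schmitz, 2016].

**Theorem 17**
For models promised to be admissible, plain and direct and to have full support, deciding well-definedness is TOWER-complete.

*Proof* The system $\mathcal C_M$ is computable in elementary time, so Theorems 10 and 15 give the upper bound.

For hardness, we express flowchart programs as models. There is a type Node with a Poisson number of objects. There are a random node $c$, a random function $g$ from nodes to nodes, and some unary random functions from nodes to finite types. All are sampled uniformly from their possible values, including null for the non-Boolean ones.

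Each program location $q$ becomes a Boolean random function $F_q$ of the registers. Its statement has a clause for each outcome of the test at $q$. The clause's only CPD argument is $F_{q'}$ applied to the updated registers, where $q'$ is the next location. If an `assume` fails, the clause has no argument. Chains among the $F_q$ are then executions from arbitrary locations and register values. For the programs below, the model is admissible, plain and direct and has full support.

Let $L_0=2$ and $L_{j+1}=2^{L_j}$. Figure 3 defines loops of these lengths. Each level has its own registers `x`, `y`, `carry` and its own predicate `P`.

```
repeat[0]{B}    =  B; B

repeat[j+1]{B}  =
          x := c;  y := x;
          repeat[j]{ assume !P(y);  y := g(y) };
    loop: B;
          y := x;  repeat[j]{ y := g(y) };
          carry := true;
          repeat[j]{ assume P(y) = (P(x) xor carry);
                     carry := carry & P(x);  x := g(x);  y := g(y) };
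          if !carry then goto loop
```

**Figure 3** Loops that terminate from every state.

Suppose `B` does not alter the registers of levels up to $j$. We claim:

1. An execution of `repeat[j]{B}` from entry to exit performs `B` exactly $L_j$ times.
2. If no infinite execution stays within `B`, then none stays within `repeat[j]{B}`, whatever its starting state.

Both claims are clear for $j=0$. At level $j+1$, read the values of `P` at $x,g(x),\dots,g^{L_j-1}(x)$ as a binary number, low bit first. The entry code checks that this number is 0. A complete pass from `loop` advances $x$ by $L_j$ steps and checks that the number has increased by one, exiting on overflow. This gives claim 1. By induction, an infinite execution would visit `loop` infinitely often. The number would then increase forever without overflow, which gives claim 2.

No `assume` in these loops fails, on an execution from the entry, in the following *standard* interpretation. The nodes are a long initial segment of $\mathbb N$, $c=0$, and $g$ is the successor. The predicate of level $j+1$ spells out the $L_j$-bit numerals $0,1,\dots,2^{L_j}-1,0$.

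Now take a finite set of tiles with horizontal and vertical matching relations, and two tiles `first` and `last`. Given also $n$ in unary, it is TOWER-hard to decide whether the square of side $L_n+1$ can be tiled with these two in its first and last corners. This is the standard encoding of bounded computations by tilings [van Emde Boas, 1997, Schmitz, 2016].

Let `T` map nodes to tiles, and let `H(x,y)` and `V(x,y)` say that `T(x)` and `T(y)` are tiles that match. In the following program, `x` and `y` are new registers, and `repeat'` uses a separate copy of the loop registers.

```
main: x := c;  assume T(x) = first;
      repeat'[n]{ y := g(x);  repeat[n]{ y := g(y) };
                  repeat[n]{ assume H(x,g(x)) & V(x,y);  x := g(x);  y := g(y) };
                  assume V(x,y);  x := g(x) };
      repeat[n]{ assume H(x,g(x));  x := g(x) };
      assume T(x) = last;  goto main
```

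By claim 2, an infinite execution visits `main` infinitely often. By claim 1, a complete pass verifies that $T(c),T(g(c)),\dots$ lists the rows of a tiling. Conversely, a tiling together with the standard interpretation gives an infinite execution. By Theorem 15, the model is well-defined exactly when there is no tiling. The model has at most exponential size, and TOWER is closed under complement. ■

### 7.2 Undecidability

**Theorem 18**
Well-definedness is undecidable for admissible, direct models with full support that are required to satisfy only two of (P1)–(P3), whichever two are chosen.

*Proof* In each construction below, either there is no infinite chain or there is a cycle as in Lemma 16. So the model is well-defined exactly when there is no cycle. Controlling symbols are sampled as in Theorem 17.

*Without (P1).* Let $\psi$ be an equality-free sentence about random relations on Node. Give a Boolean random constant $A$ a single clause, with condition $\psi$ and CPD argument $A$. There is a cycle exactly when $\psi$ has a finite model, which is undecidable [Trakhtenbrot, 1950].

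*Without (P2).* Add natural-number registers $s,t,t'$ to the tiling program. Replace `repeat[n]{B}` by

```
t := s;  while t != 0 do { B;  t := Pred(t) }
```

and treat `repeat'` in the same way using $t'$. The register $s$ never changes. An infinite execution yields a tiling of side $s+1$, and a tiling of any square yields a cycle. It is undecidable whether some square can be tiled with the prescribed corners [van Emde Boas, 1997].

*Without (P3).* It is undecidable whether a deterministic Turing machine has a periodic configuration, where tapes are arbitrary two-way infinite words indexed relative to the head [Kari and Ollinger, 2008; see also Cassaigne et al., 2017]. Introduce a letter-valued function Top, and node-valued functions Pop and $\mathsf{Push}_b$ for each letter $b$.

Suppose that in state $q$, scanning $a$, the machine writes $b$, moves right and enters $q'$. For each letter $e$, give $F_{q,a}(l,r)$ a clause with condition
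$$\mathsf{Top}(r)=e\ \wedge\ \mathsf{Top}(\mathsf{Push}_b(l))=b\ \wedge\ \mathsf{Pop}(\mathsf{Push}_b(l))=l$$
and CPD argument $F_{q',e}(\mathsf{Push}_b(l),\mathsf{Pop}(r))$. Left moves are symmetric, and a step without a move changes only the subscripts.

Associate with a node $x$ the half-tape $\mathsf{Top}(x),\mathsf{Top}(\mathsf{Pop}(x)),\dots$, reading null as a fixed letter. Each step of a chain among the $F_{q,a}$ is then a step of the machine. Worlds have finitely many nodes, so an infinite chain contains a cycle and gives a periodic configuration.

Conversely, given a periodic configuration, take as nodes the finitely many half-tapes in its orbit. Interpret the functions as the stack operations, with value null when the resulting half-tape is not a node. The orbit becomes a cycle. ■

## 8 Related Work

The closest earlier criterion is that of Milch et al. [2005] for contingent Bayesian networks. They label edges with the events under which they are active, and disregard paths with inconsistent labels. Our guards are first-order versions of those labels. Their conditions concern the ground network, which is usually infinite for a BLOG model. Milch [2006] develops the semantic criteria further.

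Wu et al. [2018] allow arbitrary value spaces and uncountably many variables, provided the ground graph is well-founded. Their result and ours are complementary. The ground graphs of both our examples have cycles, while we do not treat uncountable sets of variables.

The colored dependency graphs of Friedman et al. [1999] permit recursion along relations known to be acyclic, and Milch et al. [2007] note that this idea handles aircraft tracking. Our clocks are a version of it, and a special case of size-change termination [Lee et al., 2001]. Neither method accepts our examples, where termination depends on the guards. De Bona and Cozman [2018] reduce the corresponding question for relational Bayesian networks to validity in first-order logic with transitive closure, which is undecidable in general.

Call systems are nondeterministic program schemes, and the analysis of paths through terms is classical [Luckham et al., 1970]. Mathur et al. [2019] decide safety for *coherent* uninterpreted programs, which may test equality but may not recompute a discarded term. Theorem 10 concerns termination and allows arbitrary recomputation. For Turing machines, termination from all configurations is undecidable [Hooper, 1966]. We know of no earlier proof of Theorem 10.

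Several of our tools are borrowed. Lemma 11 is a standard property of term algebras. Induction on rank is familiar from the study of matrix semigroups [Mandel and Simon, 1977]. The nested counters of Figure 3 follow the method of Stockmeyer [1974], arranged here to terminate from every state.

## 9 Conclusions and Future Work

Acyclicity of the symbol graph can be replaced by a decidable condition that takes the structure of dependency statements into account. For admissible plain models with full support, this condition is necessary and sufficient for the sampler to terminate on all queries. When the recursion is also direct, it characterizes well-definedness.

Two questions remain open here. First, without directness a variable may be supported even though left-to-right evaluation fails. We do not know whether well-definedness is decidable for all plain models with full support. Second, we have not implemented the test. Our examples are settled by very short paths, but Theorem 17 rules out an elementary bound in general, so it would be useful to identify classes of models on which short paths always suffice.
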